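\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Characterization Theorem for\\ Equivariant Networks with Point-wise Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point-wise activation can be used in an equivariant network only if it commutes with the representation matrices of its layer. Pacini, Dong, Lepri and Santin classified the maximal pairs of continuous activations and matrix groups with this property. We give a self-contained proof of the classification in about one page. The proof attaches a group of scalars to the activations instead of the matrices. This group is automatically closed, and a single signed distance function shows that every proper closed subgroup of the non-zero reals occurs. The argument also corrects the statement: the five published families are all maximal, but there is exactly one more, which comes from cyclic groups with a negative generator. Finally, we obtain the companion theorem for compact groups in a few lines, without the theory of non-negative matrix groups.
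\end{abstract}

\section{Introduction}
\label{sec:intro}

Equivariant neural networks \citep{wood1996,cohen2016} build the symmetries of a task into each layer. For the linear layers, this is a matter of classical representation theory. For the activations it is a real restriction, since a scalar function applied to each coordinate commutes with few matrices. \citet{wood1996} studied this restriction for finite groups. \citet{pacini2024} treated arbitrary groups and all continuous activations, and their main theorem lists the maximal pairs formed by a family of activations and a group of matrices that commute with each other.

Their proof starts from a matrix group and forms the group of scalars generated by the non-zero partial sums of its rows. This group may be dense, discrete or trivial, and the cases are handled separately. The activations are centered at the origin, and those belonging to an infinite discrete group are built by gluing functions along a sequence of intervals. Altogether the argument takes ten lemmas and an intermediate classification theorem.

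In this paper we start from the other side. To a family $\cF$ of activations we attach the group $T(\cF)$ of scalars $t\neq0$ such that $f(tx)=tf(x)$ for all $f\in\cF$ and all $x$. It is closed by continuity, so no separate treatment of dense subgroups is needed. Three short steps remain. First, one integration shows that an invertible matrix commuting with a non-affine activation is monomial. This step needs no centering and no prior information on the entries. Second, every proper closed group $T$ of scalars is realized by the function
\[
w(x)=\sgn(x)\,\dist\bigl(x,\,T\cup\{0\}\bigr),
\]
which replaces both the gluing construction and the case analysis. These two steps already put the maximal pairs in bijection with the proper closed subgroups of the non-zero reals. The third step lists those subgroups.

We stress one difference between our statement and the original. Theorem~1 of \citet{pacini2024} asserts that five families of pairs are maximal and that there are no others. We prove the first assertion as it stands. The second is false as printed (Example~\ref{ex:sixth}), and we prove it after adding the one missing family. The hypotheses are unchanged: any finite dimension, any group, and activations that are merely continuous. As in the original, only exact equivariance is considered.

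Our contributions are therefore (i) a short proof of the characterization theorem that uses only elementary calculus, (ii) the completion of its list, and (iii) a direct proof of its specialization to compact groups, by an explicit change of basis that leaves the activation unchanged.

Section~\ref{sec:related} discusses earlier work and what we borrow from it, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the two theorems. Section~\ref{sec:implications} checks the effect of the correction on two applications, and Section~\ref{sec:concl} concludes. The theorems are proved in Appendix~\ref{sec:appendix}.

\section{Related Work}
\label{sec:related}

The first classification of representations compatible with point-wise activations is due to \citet{wood1996}. The general theorem is due to \citet{pacini2024}; see also \citet[Chapter~3]{pacini2025}. Our comparisons refer to the arXiv version of their paper, which contains the only proof at this level of generality that we know of. Other works treat particular activations. \citet{godfrey2022} compute the closely related intertwiner groups of standard activations, using derivatives to reduce the problem to dimension one. \citet{gibson2024} show, for finite groups, how piecewise linear activations lead to permutation representations. \citet{ong2026} give a self-contained proof that a representation commuting with \emph{every} point-wise function consists of permutation matrices.

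Several ingredients of our proof are not new. Indexing the pairs by groups of scalars is an idea of \citet{pacini2024}. They also test a row with two non-zero entries on a vector with two non-zero coordinates, in a lemma whose main idea they credit to \citet{wood1996}. Solving the resulting Cauchy-type equation by integration is a classical technique \citep{aczel1966}. Our group $T(\cF)$ is the one-dimensional case of the problem, in the spirit of \citet{godfrey2022}. The description of the closed subgroups of the real line, the use of a distance function to obtain a prescribed zero set, and the construction of invariants by maximizing over a compact group are textbook material. Our contribution is the order of the argument and the uniform use of the function $w$, which together remove most of the original steps.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Groups of Scalars and Monomial Matrices}

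Fix $n\geq1$ and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. We write $\R^*$ for the multiplicative group of non-zero reals, and $\langle c\rangle=\{c^k:k\in\Z\}$ for $c\in\R^*$. A subgroup $T$ of $\R^*$ is \emph{proper} if $T\neq\R^*$. It is \emph{closed} if it is closed in $\R^*$, or equivalently if $T\cup\{0\}$ is closed in $\R$.

A matrix is \emph{monomial} if it has exactly one non-zero entry in every row and every column. For a subgroup $T$ of $\R^*$, let $\cM_T$ be the group of $n\times n$ monomial matrices whose non-zero entries lie in $T$. The choices $T=\{1\}$, $\{\pm1\}$ and $\R_{>0}$ give the permutation, signed permutation and non-negative monomial matrices. For $b>1$, the choices $T=\langle b\rangle$, $\pm\langle b\rangle$ and $\langle -b\rangle$ give the \emph{$b$-monomial}, \emph{$\pm b$-monomial} and \emph{$(-b)$-monomial} matrices. Note that $\pm\langle b\rangle=\{\pm b^k:k\in\Z\}$ contains $-1$, whereas $\langle-b\rangle$ does not.

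\subsection{Equivariant Neural Networks}

An equivariant network for a group $G$ alternates equivariant affine maps with equivariant activations. We consider a single layer, written in the basis in which its activation is applied. Thus $G$ acts through a representation $\rho:G\to\GL_n(\R)$, and a continuous function $f\in\cC(\R)$ acts by $\tilde f(x)=(f(x_1),\dots,f(x_n))$. We say that $f$ \emph{commutes} with a matrix $M$ if $\tilde f(Mx)=M\tilde f(x)$ for all $x$, that is,
\begin{equation}
\label{eq:commute}
f\Bigl(\sum_{j}M_{ij}x_j\Bigr)=\sum_j M_{ij}f(x_j)\qquad\text{for all } x\in\R^n \text{ and } 1\le i\le n.
\end{equation}
The activation is equivariant when $f$ commutes with $\rho(g)$ for every $g\in G$.

\section{Main Result}
\label{sec:main}

For a subgroup $T$ of $\R^*$, put
\[
\cF_T=\{f\in\cC(\R): f(tx)=tf(x)\text{ for all }t\in T,\ x\in\R\}.
\]
All the families in the classification have this form:
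\begin{itemize}
\item $\cF_{\{1\}}$ is $\cC(\R)$, and $\cF_{\{\pm1\}}$ consists of the odd continuous functions.
\item $\cF_{\R_{>0}}$ consists of the \emph{semilinear} functions, which are linear on each half-line: $f(x)=xf(1)$ for $x\geq0$ and $f(x)=-xf(-1)$ for $x\leq0$.
\item For $b>1$, the members of $\cF_{\langle b\rangle}$, $\cF_{\pm\langle b\rangle}$ and $\cF_{\langle -b\rangle}$ are, by definition, the \emph{$b$-multiplicative}, \emph{$\pm b$-multiplicative} and \emph{$(-b)$-multiplicative} functions.
\end{itemize}

\begin{definition}[after \citealp{pacini2024}]
For $\cF\subseteq\cC(\R)$, let $\cM(\cF)$ be the group of invertible matrices that commute with every $f\in\cF$. For $\cM\subseteq\GL_n(\R)$, let $\cF(\cM)$ be the family of continuous functions that commute with every $M\in\cM$. We call $(\cF,\cM)$ a \emph{dual pair}, or \emph{maximal admissible pair}, if $\cM=\cM(\cF)$ and $\cF=\cF(\cM)$.
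\end{definition}

Every family $\cF_0$ extends to a dual pair. Indeed, if $\cM=\cM(\cF_0)$ and $\cF=\cF(\cM)$, then $\cF_0\subseteq\cF$, and so $\cM\subseteq\cM(\cF)\subseteq\cM(\cF_0)=\cM$. The dual pairs therefore describe all the ways of combining representations with activations.

\begin{theorem}
\label{th:main}
The map $T\mapsto(\cF_T,\cM_T)$ is a bijection from the proper closed subgroups of $\R^*$ onto the dual pairs $(\cF,\cM)$ in which $\cF$ contains a non-affine function. Explicitly, with $b$ ranging over $(1,\infty)$, these pairs are:
\begin{center}
\begin{tabular}{clll}
 & $T$ & continuous activations & matrices\\
\hline
1. & $\{1\}$ & all & permutation\\
2. & $\{\pm1\}$ & odd & signed permutation\\
3. & $\R_{>0}$ & semilinear & non-negative monomial\\
4. & $\langle b\rangle$ & $b$-multiplicative & $b$-monomial\\
5. & $\pm\langle b\rangle$ & $\pm b$-multiplicative & $\pm b$-monomial\\
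6. & $\langle -b\rangle$ & $(-b)$-multiplicative & $(-b)$-monomial
\end{tabular}
\end{center}
\end{theorem}

The proof is in Appendix~\ref{sec:proof-main}. Items 1--5 form the list of \citet{pacini2024}, where $b$ is always positive. Item 6 is absent there because their list of discrete subgroups of $\R^*=\{\pm1\}\times\R_{>0}$ contains only products of subgroups of the two factors. The following example shows, independently of Theorem~\ref{th:main}, that five items do not suffice.

\begin{example}
\label{ex:sixth}
Let
\[
f(x)=|x|\sin\bigl(\pi\log_2|x|\bigr),\quad f(0)=0,\qquad\qquad
A=\begin{bmatrix}0&-2\\-\frac12&0\end{bmatrix}.
\]
The function $f$ is continuous, even and non-constant, so it is neither odd nor affine. It satisfies $f(-2x)=-2f(x)$, hence also $f(-x/2)=-f(x)/2$, so it commutes with $A$. Thus $f$ and $A$ belong to a common dual pair. This pair is not of type 1, 3 or 4, because $A$ has negative entries. It is not of type 2 or 5, because $f$ is not odd.
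\end{example}

Since $A^2=I$, this matrix defines a representation of $\Z_2$. With $D=\diag(-2,1)$, the conjugate $D^{-1}AD$ is the permutation matrix that swaps the two coordinates. Such a rescaling exists for every compact group. This is Theorem~2 of \citet{pacini2024}, which we prove in Appendix~\ref{sec:proof-compact} in a slightly sharper form.

\begin{theorem}
\label{th:compact}
Let $\cF\subseteq\cC(\R)$ contain a non-affine function, and let $\rho$ be a continuous representation of a compact group $G$ with $\rho(G)\subseteq\cM(\cF)$. Then there is a diagonal matrix $D\in\cM(\cF)$ such that all the matrices $D^{-1}\rho(g)D$ are signed permutation matrices, and so commute with every odd continuous function. If some member of $\cF$ is not odd, they are permutation matrices, and so commute with every continuous function.
\end{theorem}

The condition $D\in\cM(\cF)$ says that each $f\in\cF$ induces the same map in the old and the new basis. The signs cannot always be removed, as the sign representation of $\Z_2$ with $f=\tanh$ shows.

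\section{Implications for Practical Scenarios}
\label{sec:implications}

We revisit two corollaries of \citet{pacini2024} in the light of the additional family.

\subsection{Finite Groups}

\begin{corollary}
Let a finite group $G$ act linearly on $\R^n$, and suppose that a continuous function that is neither odd nor affine induces an equivariant activation. Then $G$ permutes suitable non-zero multiples of $e_1,\dots,e_n$. In particular, $\R^n\cong\R^{G/H_1}\oplus\dots\oplus\R^{G/H_m}$ for some subgroups $H_1,\dots,H_m$ of $G$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:compact}, $G$ permutes the basis $De_1,\dots,De_n$. Each orbit is isomorphic to $G/H$, where $H$ is the stabilizer of one of its elements.
\end{proof}

The original corollary asks for positive multiples. These do not suffice in Example~\ref{ex:sixth}, since a positive rescaling preserves the signs of the entries of $A$. The description of the feature spaces up to isomorphism is unaffected.

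\subsection{Rotation Equivariance}

The obstruction for rotations holds without change.

\begin{corollary}
Let $\rho$ be a continuous representation of a compact group $G$ for which a non-affine continuous function induces an equivariant activation. Then the identity component of $G$ acts trivially. In particular, $\rho$ is trivial when $G=\SO(d)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:compact}, $\rho(G)$ is finite. The image of the identity component is a connected subset of $\rho(G)$ containing $I$, so it is $\{I\}$.
\end{proof}

\section{Conclusions and Future Directions}
\label{sec:concl}

The characterization theorem rests on two facts: a non-affine activation forces the matrices to be monomial, and every proper closed group of scalars is the exact scaling symmetry of some non-affine activation. The explicit table only records what those groups are. \citet{pacini2024} propose complex-valued networks as a next step. A proof without cases should be useful there, since the non-zero complex numbers have many more closed subgroups, while the formula for $w$ still makes sense with $z/|z|$ in place of the sign.

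\appendix
\section{Appendix}
\label{sec:appendix}

\subsection{Proof of the Main Theorem}
\label{sec:proof-main}

For $\cF\subseteq\cC(\R)$, define
\[
T(\cF)=\{t\in\R^*: f(tx)=tf(x)\text{ for all }f\in\cF,\ x\in\R\}.
\]
This set contains $1$ and is stable under products and inverses (replace $x$ by $x/t$). By continuity of the functions $f$, it is a closed subgroup of $\R^*$.

\begin{lemma}
\label{lem:monomial}
An invertible matrix $M$ that commutes with a non-affine $f\in\cC(\R)$ is monomial.
\end{lemma}

\begin{proof}
Suppose that $M_{ij}$ and $M_{ik}$ are both non-zero, with $j\neq k$. At $x=(u/M_{ij})e_j+(v/M_{ik})e_k$, equation~\eqref{eq:commute} expresses $f(u+v)$ as a function of $u$ plus a function of $v$. Hence $f(u+v)-f(u)$ does not depend on $u$:
\[
f(u+v)-f(u)=f(v)-f(0)\qquad\text{for all }u,v\in\R.
\]
Integrating over $v\in[0,1]$ gives $f(u)=\int_u^{u+1}f(s)\,ds-c$ for a constant $c$. So $f$ is differentiable, and $f'(u)=f(u+1)-f(u)=f(1)-f(0)$. Then $f$ is affine, a contradiction. Thus each row of $M$ has at most one non-zero entry, and an invertible matrix with this property is monomial.
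\end{proof}

\begin{lemma}
\label{lem:witness}
If $T$ is a proper closed subgroup of $\R^*$, then $\cF_T$ contains a non-affine function and $T(\cF_T)=T$.
\end{lemma}

\begin{proof}
Let $Z=T\cup\{0\}$ and $w(x)=\sgn(x)\dist(x,Z)$. This function is continuous away from $0$, and also at $0$ because $|w(x)|\leq|x|$. For $t\in T$ we have $tZ=Z$, so $\dist(tx,Z)=|t|\dist(x,Z)$ and $w(tx)=tw(x)$. Hence $w\in\cF_T$.

Since $Z$ is closed, it is exactly the zero set of $w$. So $w$ vanishes at $0$ and $1$ but not everywhere, and is not affine. If $s\in T(\cF_T)$, then $w(s)=sw(1)=0$, so $s\in T$. The inclusion $T\subseteq T(\cF_T)$ holds by definition.
\end{proof}

The last lemma is standard, and serves only to write out the table.

\begin{lemma}
\label{lem:subgroups}
The proper closed subgroups of $\R^*$ are $\{1\}$, $\{\pm1\}$, $\R_{>0}$, and the groups $\langle b\rangle$, $\pm\langle b\rangle$, $\langle-b\rangle$ with $b>1$.
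\end{lemma}

\begin{proof}
These groups are proper and closed. Conversely, let $T$ be proper and closed. Then $P=\{|t|:t\in T\}=(T\cup-T)\cap\R_{>0}$ is a closed subgroup of $\R_{>0}$. If $P\neq\{1\}$, put $b=\inf\{p\in P:p>1\}$, which lies in $P$. If $b>1$, every element of $P$ is a power of $b$ times an element of $P\cap[1,b)=\{1\}$, so $P=\langle b\rangle$. If $b=1$, then $P$ contains all powers of numbers $p>1$ arbitrarily close to $1$, so it is dense and equals $\R_{>0}$.

If $-1\in T$, then $T=\pm P$, which is $\{\pm1\}$ or $\pm\langle b\rangle$ because $T$ is proper. Otherwise $t\mapsto|t|$ is an isomorphism from $T$ onto $P$. For $P=\{1\}$ this gives $T=\{1\}$. For $P=\langle b\rangle$ it shows that $T$ is generated by $b$ or by $-b$. For $P=\R_{>0}$ it shows that every element of $T$ is a square, hence positive, so $T=\R_{>0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
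If $M_{ij}=t$ is the only non-zero entry in row $i$, then \eqref{eq:commute} for that row reads $f(tx_j)=tf(x_j)$. So a monomial matrix commutes with $f$ exactly when its non-zero entries lie in $T(\{f\})$. This gives the first identity below and, together with Lemma~\ref{lem:monomial}, the second:
\begin{align}
\cF(\cM_T)&=\cF_T &&\text{for every subgroup $T$ of $\R^*$},\label{eq:F}\\
\cM(\cF)&=\cM_{T(\cF)} &&\text{whenever $\cF$ contains a non-affine function}.\label{eq:M}
\end{align}

Let $T$ be a proper closed subgroup. By Lemma~\ref{lem:witness} and \eqref{eq:M}, $\cF_T$ contains a non-affine function and $\cM(\cF_T)=\cM_T$. With \eqref{eq:F}, this says that $(\cF_T,\cM_T)$ is a dual pair. It determines $T$, which is the set of non-zero entries of the matrices in $\cM_T$.

Conversely, let $(\cF,\cM)$ be a dual pair with a non-affine $f\in\cF$, and let $T$ be the closed subgroup $T(\cF)$. Then $\cM=\cM_T$ by \eqref{eq:M}, and so $\cF=\cF_T$ by \eqref{eq:F}. Moreover $T$ is proper, since otherwise $f(t)=tf(1)$ for all $t\neq0$, and $f$ would be linear by continuity. This proves the bijection, and Lemma~\ref{lem:subgroups} gives the table.
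\end{proof}

\subsection{Proof of the Theorem for Compact Groups}
\label{sec:proof-compact}

The original proof invokes a theorem of \citet{flor1969} on bounded groups of non-negative matrices. We write down the rescaling directly.

\begin{proof}[Proof of Theorem~\ref{th:compact}]
Put $T=T(\cF)$. By \eqref{eq:M}, the compact group $K=\rho(G)$ lies in $\cM_T=\cM(\cF)$. For $M\in K$, let $r_i(M)\in T$ be the non-zero entry in row $i$. It equals the row sum, so it is continuous in $M$. Let $d_i$ be an element of $r_i(K)$ of largest absolute value, and set $D=\diag(d_1,\dots,d_n)\in\cM_T$.

Let $A\in K$ and $A_{ij}\neq0$. Then $r_i(AM)=A_{ij}\,r_j(M)$ for all $M\in K$. Since $AK=K$, maximizing absolute values over $M$ gives $|d_i|=|A_{ij}|\,|d_j|$. Hence every non-zero entry $A_{ij}d_j/d_i$ of $D^{-1}AD$ lies in $T\cap\{\pm1\}$. If some member of $\cF$ is not odd, then $-1\notin T$ and all these entries equal $1$. The claims about commuting functions follow from \eqref{eq:F}.
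\end{proof}

\end{document}
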